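# Fair and Approximately Stable Allocations under Arbitrary Monotone Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much efficiency is compatible with fairness when indivisible goods are divided among $n$ agents with arbitrary monotone valuations. In this generality, fairness can rule out Pareto optimality and every bounded approximation of Nash welfare. We show that if the loss is measured in goods instead of utility, then it is bounded by an absolute constant $C$, for all coalitions at once.

Every instance has an EFX allocation with bounded charity, and a complete EF1 allocation, with the following property. For every $q$, if each good is kept independently with probability $q$, then the kept goods can make at most $Cqn$ agents strictly better off in expectation. Up to the constant, this is the guarantee that a competitive equilibrium from equal incomes gives for divisible goods and convex preferences. The result is existential, and our unoptimized constant is $C=2^{32}$.

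For divisible goods and continuous monotone preferences, without convexity, we obtain an envy-free division in a constant-factor approximate core from equal division. For subadditive valuations, we obtain EFX with bounded charity together with a constant-factor approximate core (up to $n$ goods) and a constant fraction of the maximum Nash welfare. If in addition each agent values all the goods at $1$ and each single good at no more than $\frac1{2n}$, then one such allocation, chosen from the rankings of bundles alone, is an $O(n^{|p|/(1+|p|)})$ approximation to the $p$-mean welfare for all $p\le1$ simultaneously. This exponent is optimal for EF1 allocations.

## 1 Introduction

A set $M$ of indivisible goods is to be divided among $n$ agents. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Unless stated otherwise, we assume only that $v_i$ is *monotone*, so goods may be substitutes, complements, or any mixture of the two. The two standard envy-based guarantees in this setting are the following.

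- There is a complete allocation that is *envy-free up to one good* (EF1) [LMMS04].
- There is an allocation that is *envy-free up to any good* (EFX) with *bounded charity*: fewer than $n$ goods are left over, and nobody prefers them to her own bundle [CKMS20]. Charity cannot be avoided in general [AMM+26].

Neither guarantee says much about efficiency. If the agents want disjoint sets of goods, then giving everyone an equal part of everything is envy-free and wastes a factor of $n$.

Chaudhury, Garg and Mehta [CGM21] asked whether the best fairness and efficiency guarantees can be had together. For subadditive valuations, they computed approximately EFX allocations that approximate any given $p$-mean welfare within $O(n)$. Their key observation is that, in such an allocation, no single agent would gain more than a factor $O(n)$ by taking all goods outside the singleton bundles. Barman and Suzuki [BS24] later showed that partial EFX is compatible with half of the maximum Nash welfare for subadditive valuations. They also showed that for superadditive valuations the loss under EF1 is unbounded. Moreover, EF1 is incompatible with Pareto optimality already for submodular valuations [MS26].

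For divisible goods and convex preferences, much more is true [Fol67, Var74]. A competitive equilibrium from equal incomes is envy-free. Its prices sum to $n$, and every bundle that an agent prefers to her own costs more than $1$. Hence, for $q>0$, *a $q$-fraction of every good can make fewer than $qn$ agents better off*. For $q=1/n$ this is a fair-share guarantee, and for $q=1$ it is weak Pareto optimality. Over all $q$, it says that the allocation is in the core from equal division. The statement involves no cardinal utilities, which leads to our question:

> *Is there always a fair allocation with this property, up to a constant factor, when the goods are indivisible and the valuations are arbitrary monotone functions?*

We prove that there is. A $q$-fraction of indivisible goods is naturally a random set: let $M[q]$ contain each good independently with probability $q$.

**Definition 1.** For an allocation $X$ and a set $R\subseteq M$, let $N_X(R)$ be the largest number of agents $i$ who can be given pairwise disjoint bundles $A_i\subseteq R$ with $v_i(A_i)>v_i(X_i)$. The allocation $X$ is *$C$-stable* if
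$$\mathbb E\,N_X(M[q])\le Cqn\qquad\text{for every }q\in[0,1].$$

The sample is drawn from all of $M$, whether allocated or not. The deviating agents and their bundles may be chosen after the sample is seen.

By Markov's inequality, the probability that $M[\varepsilon k/(Cn)]$ can make some $k$ agents better off is at most $\varepsilon$. So stability is an approximate core condition for random endowments. For $k=1$ it gives every agent a thinned quantile share [JMR26]. For $k=n$ it is approximate Pareto optimality with the loss measured in resources, in the spirit of Debreu [Deb51].

### 1.1 Technical Overview

Throughout, $C=2^{32}$ and $D=10C$. Our main result is the following.

**Theorem 2.** *Every instance with monotone valuations has*

- *a $C$-stable allocation that is EFX with bounded charity, and*
- *a $C$-stable complete allocation that is EF1.*

Since $C$ does not depend on the number of goods, the theorem passes to divisible goods. There, without convexity, envy-freeness and exact Pareto optimality can be incompatible [Var74].

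**Theorem 3.** *Suppose one unit of each of $d$ divisible goods is to be divided among $n$ agents with continuous nondecreasing utilities. There is a complete envy-free division such that no nonempty coalition $I$ can make all its members strictly better off using an $|I|/(Cn)$ share of each good.*

For subadditive valuations, stability yields cardinal guarantees. Part (i) below extends the observation of [CGM21] from single agents to all coalitions. We write $M_p$ for the $p$-mean welfare.

**Theorem 4.** *Let the valuations be monotone and subadditive. Let $X$ be any $C$-stable EFX allocation with bounded charity, and let $S$ be the set of goods in its singleton bundles.*

*(i) For every allocation $Y$ and every $r>0$, at most $Dn/r$ agents have $v_i(Y_i\setminus S)>r\,v_i(X_i)$.*

*(ii) Suppose $v_i(M)=1$ and $v_i(g)\le\frac1{2n}$ for all agents $i$ and goods $g$. Then for every $p\in[-\infty,1]$ and every allocation $Y$,*
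$$M_p(Y)\le eD\cdot n^{|p|/(1+|p|)}\cdot M_p(X),$$
*where the exponent is $1$ for $p=-\infty$. For each fixed $p$, no smaller exponent can be guaranteed by EF1 allocations under these assumptions.*

*(iii) Without the assumptions of (ii), some such $X$ has at least $\frac1{66}$ of the maximum Nash welfare.*

*Moreover, there is a complete allocation that is EF1 and $\frac12$-EFX and gives every agent at least her value in $X$.*

Stability and EFX with bounded charity depend only on how the agents rank bundles. So when goods are small, (ii) shows that rankings alone suffice for a constant-factor approximation of Nash welfare.

Theorem 2 cannot be proved by finding prices. Arrange the goods in a $k\times k$ grid. Let one agent be satisfied only by a full row, and another only by a full column. In every allocation one of them prefers each of $k$ disjoint bundles to her own. If all preferred bundles cost at least $1$, the prices must sum to at least $k$, although $n=2$.

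We work instead through the scales $q_t=2^{-t}q_0$. Each round spends a few fresh random sets of goods to improve the current EFX allocation. The aim is that halving the sample should halve the number of agents it can improve. There are about $\log n$ rounds, so we cannot afford to lose a constant factor in each. Three ideas make this work.

1. **Count only deviations that are EFX among their members.** This loses a factor of $2$, but only once. Such a deviation can be made EFX towards everyone with no loss in size.
2. **Choose target values by a fixed point.** At these targets, each agent joins a random deviation with probability at most $\delta$. Deviations on two disjoint samples therefore hardly overlap, which gives the halving. An agent whose target exceeds her current value joins with probability exactly $\delta$, so a few samples bring almost everyone to her target.
3. **Show that the unused goods represent all goods.** The rounds control only samples of the unused goods, and the allocation depends on which goods these are. A minimax argument reduces all possible allocations to $8^n$ test vectors, which allows a union bound.

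### 1.2 Related Work

For additive valuations, maximizing Nash welfare gives EF1 and Pareto optimality [CKM+16], and donating goods gives EFX with half of the maximum Nash welfare [CGH19]. For subadditive valuations, the linear dependence on $n$ in [CGM21] is essentially optimal with polynomially many value queries [BBKS20]. Demand queries give a constant factor for Nash welfare [DLRV24].

The closest result to ours is that of Barman and Suzuki [BS24]. It needs subadditivity, and it bounds the loss for the agents as a whole. Theorem 2 needs only monotonicity and covers every coalition, at the cost of a much larger constant. For $p=1$, the order $\sqrt n$ in Theorem 4(ii) is the known price of EF1 [BBS20].

Approximate equilibria for nonconvex preferences [Sta69] and for indivisible goods [Bud11] have market-clearing errors that grow with the number of goods. Our allocations are exactly feasible. Random bundles as a benchmark for monotone valuations were introduced in [BFHN24]. Jain, Mizgerd and Ravichandran [JMR26] used rainbow matching theorems to prove that a thinned version of this benchmark is always feasible. Their constants are far better than ours, but their guarantee concerns single agents and does not control envy.

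For public goods, Jiang, Munagala and Wang [JMW20] proved that approximately stable committees exist for arbitrary monotone preferences. We take from them the plan of repeatedly rounding lotteries at geometrically decreasing scales, and the use of quantiles of a lottery. Private goods add two difficulties: they can be used only once, and they cause envy.

Our trimming step adapts ideas from [CGH19, CKMS20]. The minimax argument uses maximal lotteries [Fis84]. Lemma 6 is a product-measure form of the Kneser graph eigenvalue bound, used for a similar purpose in [FK22]. Lemma 7 is a standard tensorization argument. We claim no novelty for these two lemmas.

## 2 Preliminaries

An *allocation* $X=\langle X_1,\dots,X_n\rangle$ consists of pairwise disjoint subsets of $M$. Its *pool* $P$ is the set of unallocated goods, and $X$ is *complete* if $P=\emptyset$. An allocation $Y$ *dominates* $X$ if $v_i(Y_i)\ge v_i(X_i)$ for all $i$. An allocation that dominates a $C$-stable allocation is $C$-stable. We write $Z\setminus g$ for $Z\setminus\{g\}$ and $v_i(g)$ for $v_i(\{g\})$. A valuation is *subadditive* if $v_i(A\cup B)\le v_i(A)+v_i(B)$ for all $A,B$.

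**Welfare:** The $p$-mean welfare is $M_p(X)=\big(\frac1n\sum_i v_i(X_i)^p\big)^{1/p}$. For $p=0$ it is the geometric mean, or Nash welfare, and for $p=-\infty$ it is the minimum.

**Fairness:** An allocation is *$\alpha$-EFX* if $v_i(X_i)\ge\alpha\,v_i(X_j\setminus g)$ for all $i,j$ and all $g\in X_j$. It is *EFX* if this holds with $\alpha=1$. It is *EF1* if, for all $i,j$ with $X_j\ne\emptyset$, we have $v_i(X_i)\ge v_i(X_j\setminus g)$ for some $g\in X_j$. An EFX allocation has *bounded charity* if $|P|<n$ and $v_i(X_i)\ge v_i(P)$ for all $i$.

We use three known results.

- **[CKMS20]** For monotone valuations, every EFX allocation is dominated by an EFX allocation with bounded charity.
- **[LMMS04]** For monotone valuations, envy-cycle elimination completes any allocation without decreasing any agent's value. It only permutes bundles and adds single pool goods to bundles that nobody envies.
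- **[BS24, Theorem 1.1]** For monotone subadditive valuations, there is a possibly incomplete EFX allocation with at least half of the maximum Nash welfare.

**Lemma 5.** *An EFX allocation with bounded charity is dominated by a complete EF1 allocation. For subadditive valuations, that allocation can also be taken to be $\frac12$-EFX.*

*Proof.* Run envy-cycle elimination. A bundle that receives no good still satisfies the EFX condition. Any other bundle was unenvied just before its last good $g$ was added, which gives EF1. Since $g\in P$, nobody prefers $g$ to her own bundle. So under subadditivity, each agent values such a bundle at no more than twice her own. ∎

**Samples:** A *$q$-sample* $W[q]$ of a set $W$ contains each good of $W$ independently with probability $q$. We call $R_0,\dots,R_L$ *disjoint $\rho$-samples* of $W$ if each good independently goes to at most one of them, and to each with probability $\rho$.

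**Lemma 6.** *Let $R,R'$ be disjoint $\rho$-samples of $W$, where $0<\rho\le\frac12$. If $f:2^W\to[0,1]$ and $s=\mathbb Ef(R)$, then $\operatorname{Cov}(f(R),f(R'))\le4\rho^2s$.*

*Proof.* Put $\chi_g(R)=(\mathbf 1[g\in R]-\rho)/\sqrt{\rho(1-\rho)}$. The products $\chi_Z=\prod_{g\in Z}\chi_g$ form an orthonormal basis for the law of $R$. We have $\mathbb E[\chi_g(R)\chi_g(R')]=\lambda$, where $\lambda=-\rho/(1-\rho)\in[-1,0]$. Writing $f=\sum_Z\hat f(Z)\chi_Z$ and using independence across goods,
$$\operatorname{Cov}(f(R),f(R'))=\sum_{Z\ne\emptyset}\lambda^{|Z|}\hat f(Z)^2\le\lambda^2\operatorname{Var}f(R)\le4\rho^2s.\qquad∎$$

**Lemma 7.** *Let $f:2^W\to\mathbb R$ be monotone, and suppose that adding a good increases $f$ by at most $1$. Then for $q\in[0,1]$,*
$$\mathbb E\,e^{-f(W[q])}\le e^{-\mathbb Ef(W[q/2])}.$$

*Proof.* We use induction on $|W|$; the case $W=\emptyset$ is trivial. Fix $g\in W$ and let $R=(W\setminus g)[q/2]$. Put $\mu=\mathbb Ef(R)$ and $\mu+d=\mathbb Ef(R\cup\{g\})$, so that $d\in[0,1]$. By induction and the inequality $1-e^{-d}\ge d/2$, the left side is at most
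$$(1-q)e^{-\mu}+qe^{-\mu-d}\le e^{-\mu}(1-qd/2)\le e^{-\mu-qd/2}.$$
The last expression is the right side. ∎

**Offers:** We need to describe deviations relative to any vector of thresholds $\theta\in[0,\infty]^n$.

**Definition 8.** A *$\theta$-offer in $R$* gives pairwise disjoint bundles $A_i\subseteq R$ to some agents, its *members*, so that $v_i(A_i)>\theta_i$ for each member $i$. We put $A_i=\emptyset$ for non-members. The offer is

- *fair* if $v_i(A_i)\ge v_i(A_j\setminus g)$ for all members $i,j$ and all $g\in A_j$;
- *safe* if it is fair and $\theta_i\ge v_i(A_j\setminus g)$ for all non-members $i$, members $j$ and $g\in A_j$.

Let $N_\theta(R)$ be the largest number of members of a $\theta$-offer in $R$. Let $F_\theta(R)$ be the same for fair $\theta$-offers. Both are nondecreasing in $R$ and nonincreasing in $\theta$. Adding a good to $R$ increases $N_\theta(R)$ by at most $1$.

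When $\theta_i=v_i(X_i)$ for all $i$, we write $N_X$ and $F_X$. Suppose $X$ is EFX and $A$ is a safe $\theta$-offer in the pool of $X$. To *accept* $A$ is to replace $X_i$ by $A_i$ for each member $i$. The result is EFX and dominates $X$.

## 3 Algorithm

We describe a finite randomized procedure that finds a $C$-stable EFX allocation with probability at least $\frac12$. It does not run in polynomial time. We first build one round, and then show that the goods left unused are representative.

**Trimming an offer:** The next lemma makes an offer safe without reducing its size. It also allows spare bundles, which limit the harm done to displaced members.

**Lemma 9.** *Let $A$ be a $\theta$-offer with member set $I$. Let $(B_j)_{j\in J}$, with $J\subseteq[n]$, be further bundles called reserves, disjoint from each other and from the bundles of $A$. The options of agent $i$ are*

- *the sets $Z\setminus g$, where $Z$ is a bundle of $A$ or a reserve and $g\in Z$, and*
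- *the set $B_i$, if $i\in J$.*

*Suppose each member weakly prefers her bundle to all her options. Then there are a safe $\theta$-offer $A'$ that uses only goods of $A$ and of the reserves, with member set $I'$, and a set $J'\subseteq J$ such that*

*(a) $|I'|=|I|+|J'|$;*

*(b) $\max\{\theta_i,v_i(A'_i)\}\ge v_i(B_i)$ for all $i\in J\setminus J'$;*

*(c) every $i\in I'\setminus I$ has an option worth more than $\theta_i$.*

*Proof.* We maintain a current offer, initially $A$, and a set of unused reserves. Current options are defined from the current bundles and the unused reserves.

While some non-member $i$ has a current option worth more than $\theta_i$, she takes her best current option and becomes a member. If that option is part of a member's bundle, that member leaves the offer. If it is all or part of a reserve, the reserve becomes used. Any remaining good of that bundle or reserve is discarded.

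After a step, every option of an agent is contained in one of her earlier options. Hence each member, including the new one, still weakly prefers her bundle to all her current options. This containment also gives (c).

Each step discards a good or uses a reserve, so the process stops. At that point no non-member has an option worth more than $\theta_i$, so the offer is safe. Let $J'$ index the used reserves. The number of members grows by one when a reserve is used and is otherwise unchanged, which gives (a). For $i\in J\setminus J'$, the set $B_i$ is still an option of $i$, which gives (b). ∎

**Observation 10.** *There is a safe $\theta$-offer in $R$ with $F_\theta(R)$ members. Moreover, $N_\theta(R)\le2F_\theta(R)$.*

*Proof.* For the first claim, apply Lemma 9 to a largest fair offer, with no reserves.

For the second, start from the empty offer and use the bundles of a largest $\theta$-offer as reserves. By (b), $J\setminus J'\subseteq I'$. By (a), $|J'|=|I'|$. Thus $|J|\le2|I'|\le2F_\theta(R)$. ∎

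**Choosing targets:** We now raise the thresholds just enough that no agent appears in a random offer too often.

**Lemma 11.** *Let $\theta\in[0,\infty)^n$, $W\subseteq M$ and $\rho,\delta\in(0,1)$. There are targets $\tau\ge\theta$ and a randomized rule that maps each $R\subseteq W$ to a fair $\theta$-offer $A$ in $R$, with the following properties. Here $s_i$ is the probability that $i$ is a member when $R=W[\rho]$.*

*(a) Each member $i$ has $v_i(A_i)\ge\tau_i$. Each non-member $i$ has $v_i(A_j\setminus g)\le\tau_i$ for all members $j$ and $g\in A_j$.*

*(b) $s_i\le\delta$ for all $i$, with equality whenever $\tau_i>\theta_i$.*

*(c) $\sum_is_i\ge\mathbb EF_\tau(W[\rho])$.*

*Proof.* Let $\theta_i=y_i(0)<y_i(1)<\dots<y_i(k_i)$ list $\theta_i$ and all values of $v_i$ that exceed it. For every vector $\phi$ with entries from these lists and every $R\subseteq W$, fix a safe $\phi$-offer $A^\phi(R)$ in $R$ with $F_\phi(R)$ members. It exists by Observation 10.

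A point $x\in\prod_i[0,k_i]$ defines a rule as follows. Round each $x_i$ independently to $\xi_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ with mean $x_i$, set $\phi_i=y_i(\xi_i)$, and return $A^\phi(R)$. This is a fair $\theta$-offer. The membership probabilities $s_i(x)$ are continuous in $x$. By Brouwer's theorem, some $x$ satisfies
$$x_i=\min\{k_i,\max\{0,\;x_i+s_i(x)-\delta\}\}\qquad\text{for all }i.$$
Use the rule of this $x$, and put $\tau_i=y_i(\lceil x_i\rceil)$.

If $s_i>\delta$, then $x_i=k_i$. But then no bundle is worth more than $\phi_i$ to $i$, so $s_i=0$, a contradiction. If $s_i<\delta$, then $x_i=0$ and $\tau_i=\theta_i$. This proves (b).

We always have $\phi\le\tau$. This gives (c) and, by safety, the second part of (a). Finally, every value of $v_i$ that exceeds $\phi_i$ is at least $\tau_i$, which gives the first part of (a). ∎

**One round:** The following lemma is the halving step.

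**Lemma 12.** *Let $X$ be an EFX allocation and let $W$ be a subset of its pool. Let $\delta\in(0,1)$, $L=\lceil16/\delta^3\rceil$ and $0<\rho\le1/(L+1)$. Let $R_0,\dots,R_L$ be disjoint $\rho$-samples of $W$. From $R_1,\dots,R_L$ and independent random choices, one can construct an EFX allocation $X'$ that dominates $X$, uses only goods of $X$ and of $R_1,\dots,R_L$, and satisfies*
$$\mathbb EF_{X'}(R_0)\le\frac12\cdot\frac{1+\delta}{1-\delta}\cdot\mathbb EF_X(W[2\rho]).$$

*Proof.* Put $\theta_i=v_i(X_i)$, and take $\tau$ and the rule from Lemma 11. Let $\sigma=\sum_is_i$ and $K=\{i:\tau_i>\theta_i\}$, so that $|K|\le\sigma/\delta$. Our parameters satisfy $4\rho^2\le1/L\le\delta$.

Apply the rule to $R_1,\dots,R_L$ with independent internal randomness, obtaining offers $A^1,\dots,A^L$. Apply Lemma 6 to the conditional probability, given $R$, that $i$ is a member. It shows that the indicators of $i$'s membership in two different offers have covariance at most $s_i/L$.

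*Merging.* Take any collection of these offers, and let each agent who is a member of at least one keep her best bundle among them. She values it at least $\tau_i$. By fairness and Lemma 11(a), she weakly prefers it to $Z\setminus g$ for every bundle $Z$ in the collection and every $g\in Z$. So the merged offer is a fair $\theta$-offer.

Now $R_1\cup R_2$ is a $2\rho$-sample of $W$. Merging $A^1$ and $A^2$ therefore gives
$$\mathbb EF_X(W[2\rho])\ge\sum_i\Big(2s_i-s_i^2-\frac{s_i}L\Big)\ge2(1-\delta)\sigma.\tag{1}$$

*Constructing $X'$.* Merge all $L$ offers into an offer $A$ with member set $I$. Let $J$ be the set of agents in $K$ who are members of at least two of the $L$ offers. For $i\in J$, let the reserve $B_i$ be one of her bundles that she did not keep. Then $\tau_i\le v_i(B_i)\le v_i(A_i)$. Together with the merging property, this verifies the hypothesis of Lemma 9. Let $A',I',J'$ be given by that lemma, and obtain $X'$ by accepting $A'$.

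*Few agents miss their targets.* An agent outside $I$ values all her options at no more than $\tau_i$. So Lemma 9(c) gives $I'\subseteq I\cup K$, and hence
$$|J'|=|I'|-|I|\le|K\setminus I|\le|K\setminus J|.$$
Agents outside $K$ already meet their targets. Agents in $J\setminus J'$ meet theirs by Lemma 9(b). Thus at most $2|K\setminus J|$ agents have $v_i(X'_i)<\tau_i$.

For $i\in K$, the number of offers containing $i$ has mean $L\delta\ge2$ and variance at most $2L\delta$. By Chebyshev's inequality, $\Pr[i\notin J]\le8/(L\delta)$. So the expected number of agents who miss their targets is at most
$$2\cdot\frac\sigma\delta\cdot\frac8{L\delta}\le\delta\sigma.$$

If we delete these agents from a fair offer that improves on $X'$, a fair $\tau$-offer remains. By Lemma 11(c),
$$\mathbb EF_{X'}(R_0)\le\mathbb EF_\tau(W[\rho])+\delta\sigma\le(1+\delta)\sigma.$$
Combining this with (1) proves the lemma. ∎

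**From the unused goods to all goods:** The next lemma holds for all allocations simultaneously. It may therefore be applied to an allocation that depends on the random set $W$.

**Lemma 13.** *Let $U\subseteq M$, $0<q\le\frac14\le w\le1$ and $b>0$. With probability at least $1-8^ne^{-b/(384q)}$, the set $W=U[w]$ has the following property. Every allocation $X$ with $\mathbb EN_X(U[q/2])\ge b$ satisfies*
$$\mathbb E\big[N_X(W[q/w])\,\big|\,W\big]>b/48.$$

*Proof.* Let $\mathcal G$ be the finite set of vectors $\theta$ in which each $\theta_i$ is a value of $v_i$. Put $R=U[q/2]$ and $\beta=b/(2n)$.

*Step 1: few test vectors.* We construct a set $\Theta\subseteq[0,\infty]^n$ of at most $8^n$ vectors such that

- every $\tau\in\Theta$ has $\mathbb EN_\tau(R)\ge b/24$, and
- every $\theta\in\mathcal G$ with $\mathbb EN_\theta(R)\ge b$ satisfies $\theta\le\tau$ for some $\tau\in\Theta$.

A *type* is a vector $k$ of $n$ nonnegative integers with sum $n$. There are at most $4^n$ types. Say that $\theta\in\mathcal G$ *has type $k$* if some rule maps $R$ to a $\theta$-offer in $R$ so that each $i$ is a member with probability at least $\beta k_i$.

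If $\mathbb EN_\theta(R)\ge b$, then $\theta$ has a type. Indeed, always choosing a largest offer gives membership probabilities $\pi_i$ with sum at least $2\beta n$, and so $\sum_i\lfloor\pi_i/\beta\rfloor\ge n$.

Fix a type $k$ that some vector has. On the vectors of this type, consider the zero-sum game with payoff $\sum_ik_i\operatorname{sign}(\theta_i-\phi_i)$. The payoff is antisymmetric, so the game has value $0$. Hence there is a random vector $\phi$ of type $k$ such that
$$\sum_ik_i\Pr[\theta_i>\phi_i]\le n/2\qquad\text{for every }\theta\text{ of type }k.\tag{2}$$

Let $z_i$ be the largest number with $\Pr[\phi_i\ge z_i]\ge\frac14$. For every $I\subseteq[n]$ with $\sum_{i\in I}k_i\ge n/3$, put into $\Theta$ the vector $\tau$ that equals $z$ on $I$ and $\infty$ elsewhere. Over all types, this gives at most $8^n$ vectors.

For the first property, draw $\phi$ independently of $R$, run its rule, and keep only the members $i\in I$ with $\phi_i\ge z_i$. This is a $\tau$-offer. Its expected size is at least $\sum_{i\in I}\beta k_i/4\ge b/24$.

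For the second property, let $\theta$ have type $k$. If $\theta_i>z_i$, then $\Pr[\theta_i>\phi_i]>\frac34$. By (2), such agents have total $k$-weight at most $2n/3$. So $I=\{i:\theta_i\le z_i\}$ has weight at least $n/3$, and the corresponding $\tau$ satisfies $\tau\ge\theta$.

*Step 2: a union bound.* Let $L=\lfloor w/q\rfloor\ge1/(8q)$, and let $R_1,\dots,R_L$ be independent $q$-samples of $U$. Their union is a sample of density at most $w$. Generate $W$ by adding one more independent sample that brings the density to exactly $w$. Given $W$, each $R_\ell$ is then distributed as $W[q/w]$.

Fix $\tau\in\Theta$ and put
$$h(W)=\mathbb E\big[N_\tau(W[q/w])\,\big|\,W\big]=\frac1L\,\mathbb E\Big[\sum_\ell N_\tau(R_\ell)\,\Big|\,W\Big].$$
By Jensen's inequality, independence and Lemma 7,
$$\mathbb E\,e^{-Lh(W)}\le\big(\mathbb E\,e^{-N_\tau(U[q])}\big)^L\le e^{-Lb/24}.$$
So $\Pr[h(W)\le b/48]\le e^{-Lb/48}\le e^{-b/(384q)}$. A union bound over $\Theta$ finishes the proof, because $N_\theta\ge N_\tau$ whenever $\theta\le\tau$. ∎

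**The complete procedure:** Put $T=14+\lceil\log_2n\rceil$, $w_0=\frac12$ and $q_t=2^{-15-t}$ for $t\ge0$. For $t\ge1$, put
$$\delta_t=\tfrac14\big(\tfrac56\big)^t,\qquad L_t=\lceil16/\delta_t^3\rceil,\qquad w_t=w_{t-1}-L_tq_t.$$
We have $\sum_{t\ge1}L_tq_t\le1025\cdot2^{-15}\sum_{t\ge1}0.864^t<\frac14$, so $w_t\ge\frac14$ for all $t$. Also $\sum_{t\ge1}\delta_t=\frac54$ and $\ln\frac{1+\delta_t}{1-\delta_t}\le\frac{2\delta_t}{1-\delta_t^2}\le2.1\,\delta_t$. Hence
$$\prod_{t\ge1}\frac{1+\delta_t}{1-\delta_t}\le16.\tag{3}$$

The algorithm may withhold a set $H$ of goods and start from a nonempty allocation. We need this freedom only for Theorem 4(iii).

> **Algorithm 1.** The input includes a set $H$ of at most $n$ goods. Let $U=M\setminus H$.
>
> 1. Give each good of $U$ an independent uniform label in $[0,1]$. Let $W_t$ be the set of goods with label at most $w_t$.
> 2. Let $X^0$ be an EFX allocation of goods in $M\setminus W_0$, chosen as any function of $W_0$.
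> 3. For $t=1,\dots,T$:
>    - Cut $(w_t,w_{t-1}]$ into $L_t$ intervals of length $q_t$. Let $R_\ell$ be the set of goods with label in the $\ell$-th interval.
>    - Obtain $X^t$ from $X^{t-1}$ and $R_1,\dots,R_{L_t}$ by Lemma 12, with $W=W_{t-1}$, $\delta=\delta_t$ and $\rho=q_t/w_{t-1}$.
> 4. Return an EFX allocation $X$ with bounded charity that dominates $X^T$.

By induction, $X^t$ is EFX, dominates $X^{t-1}$, and uses no good of $W_t$. Step 4 is possible by [CKMS20].

### 3.1 Monotone Valuations

**Lemma 14.** *With probability at least $\frac12$, Algorithm 1 returns a $C$-stable allocation.*

*Proof.* Let $\mathcal F_t$ record which goods have labels above $w_t$, their labels, and the internal random choices of the first $t$ rounds. It determines $X^t$ and $W_t$. Given $\mathcal F_t$, the labels of the goods in $W_t$ are independent and uniform in $[0,w_t]$.

Let $Q_t$ be the set of goods with label at most $q_t$, and put
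$$a_t=\frac1{q_t}\,\mathbb E\big[F_{X^t}(Q_t)\,\big|\,\mathcal F_t\big].$$
Consider round $t$, and condition on $\mathcal F_{t-1}$. Then $Q_t,R_1,\dots,R_{L_t}$ are disjoint $\rho$-samples of $W_{t-1}$, and $Q_{t-1}$ is a $2\rho$-sample of it. Lemma 12 gives
$$\mathbb E[a_t\mid\mathcal F_{t-1}]\le\frac{1+\delta_t}{1-\delta_t}\,a_{t-1}.$$

So $a_t\prod_{s=1}^t\frac{1-\delta_s}{1+\delta_s}$ is a nonnegative supermartingale, and $a_0\le n/q_0=2^{15}n$. By the maximal inequality and (3), with probability at least $\frac34$ we have $a_t\le2^{21}n$ for all $t\le T$. Observation 10 then gives
$$\mathbb E\big[N_{X^t}(Q_t)\,\big|\,\mathcal F_t\big]\le2^{22}nq_t\qquad(0\le t\le T).\tag{4}$$

Each $W_t$ is distributed as $U[w_t]$. Apply Lemma 13 to it with $q=q_t$ and $b=2^{28}nq_t$. The total failure probability is at most $(T+1)8^ne^{-2^{19}n}<\frac14$. So with probability at least $\frac12$, both (4) and all these conclusions hold. Fix such an outcome; from now on, expectations are over fresh samples.

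Given $\mathcal F_t$, the set $Q_t$ is a $(q_t/w_t)$-sample of $W_t$. Since $2^{28}/48>2^{22}$, inequality (4) shows that $X^t$ cannot satisfy the hypothesis of Lemma 13. As $X$ dominates $X^t$, we get
$$\mathbb EN_X(U[q_t/2])\le2^{28}nq_t\qquad(0\le t\le T).\tag{5}$$

We claim that $\mathbb EN_X(U[q])\le2^{31}nq$ for all $q\in(0,1]$. Put $q_*=q_T/2$.

*Case $q\ge q_0/2$.* Here $N_X\le n\le2^{16}nq$.

*Case $q_*\le q<q_0/2$.* Choose $t\le T$ with $q_t/4\le q\le q_t/2$. Then (5) gives the bound $2^{30}nq$.

*Case $q<q_*$.* Let $L=\lfloor q_*/q\rfloor\ge q_*/(2q)$. Take independent $q$-samples $V_1,\dots,V_L$ of $U$, with union $V$. The density of $V$ is at most $q_*$. By (5) and the choice of $T$,
$$\mathbb EN_X(V)\le2^{29}nq_*\le\tfrac12.$$
So with probability at least $\frac12$, all $N_X(V_\ell)$ are zero. Moreover,
$$N_X(V)\ge\sum_\ell N_X(V_\ell)\cdot\mathbf 1\big[N_X(V_k)=0\text{ for all }k\ne\ell\big],$$
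because at most one term is nonzero. By independence, $\frac L2\,\mathbb EN_X(U[q])\le2^{29}nq_*$. This proves the claim.

Finally, each good of $H$ increases $N_X$ by at most $1$. Hence $\mathbb EN_X(M[q])\le2^{31}nq+q|H|\le Cqn$. The case $q=0$ is trivial. ∎

*Proof of Theorem 2.* Run Algorithm 1 with $H=\emptyset$ and with $X^0$ empty. By Lemma 14, some outcome is a $C$-stable EFX allocation with bounded charity. By Lemma 5, a complete EF1 allocation dominates it, and that allocation is $C$-stable too. ∎

### 3.2 Divisible Goods

*Proof of Theorem 3.* Let $u_i:[0,1]^d\to\mathbb R$ be the utilities, shifted so that $u_i(0)=0$. Cut each good into $k$ equal indivisible pieces. Theorem 2 gives a complete $C$-stable EF1 allocation $x^k$. Pass to a subsequence that converges to a complete division $x$. By uniform continuity, $x$ is envy-free.

Suppose a nonempty coalition $I$ has bundles $y_i$ with $u_i(y_i)>u_i(x_i)$ that together use at most $|I|/(Cn)$ of each good. By continuity, we may shrink these bundles so that they use at most $q'<|I|/(Cn)$ of each good. Choose $q$ with $q'<q<|I|/(Cn)$.

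For large $k$, each $i\in I$ strictly prefers $y_i$, rounded down to whole pieces, to $x_i^k$. With probability tending to $1$, a $q$-sample contains at least $q'k$ pieces of every good. Stability of $x^k$ therefore gives $|I|\le Cqn$ in the limit, a contradiction. ∎

### 3.3 Subadditive Valuations

We now prove Theorem 4. Its last sentence is Lemma 5.

Let $f$ be monotone and subadditive on $W$, with $f(g)\le1$ for every good $g$. Then adding a good increases $f$ by at most $1$. Splitting $W$ at random into $d$ parts shows that $\mathbb Ef(W[1/d])\ge f(W)/d$. So Lemma 7 and Markov's inequality give, for every integer $d\ge2$ and every real $a$,
$$\Pr\big[f(W[2/d])\le a\big]\le e^{a-f(W)/d}.\tag{6}$$

**Part (i): coalitions.** We use only the following property of $S$:
$$v_i(g)\le v_i(X_i)\qquad\text{for all }i\text{ and all }g\notin S.\tag{7}$$
It holds because such a good lies in the pool or in a bundle with at least two goods.

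The claim is trivial for $r<4$. Let $r\ge4$ and $d=\lfloor r/2\rfloor\ge r/3$. Suppose that $k$ agents have $v_i(Y_i\setminus S)>r\,v_i(X_i)$. Each of them has $v_i(X_i)>0$, by (7) and subadditivity.

For each of these agents, apply (6) to $f=v_i/v_i(X_i)$ on $Y_i\setminus S$, with $a=1$. With probability at least $1-1/e$, she strictly prefers $(Y_i\setminus S)\cap M[2/d]$ to $X_i$. These sets are disjoint, so
$$(1-1/e)\,k\le\mathbb EN_X(M[2/d])\le6Cn/r.$$
Hence $k\le Dn/r$. ∎

**Part (ii): all $p$-means.** Put $x_i=v_i(X_i)$. We first show that $x_i\ge\frac1{2n}$. Agent $i$ values $X_i\cup P$ at no more than $2x_i$. She values each other bundle at no more than $\max\{2x_i,\frac1{2n}\}$. If $x_i<\frac1{2n}$, subadditivity would give $v_i(M)<1$.

So (7), and hence part (i), holds with $\emptyset$ in place of $S$. The case $p=-\infty$ follows from $x_i\ge\frac1{2n}$. Let $p$ be finite, and put
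$$y_i=\max\{x_i,v_i(Y_i)\},\qquad r_i=y_i/x_i,\qquad\Gamma=M_p(y)/M_p(x),$$
where $M_p$ of a vector denotes its $p$-mean. It suffices to bound $\Gamma$.

Choose weights $\omega_i$ that sum to $1$, proportional to $y_i^p$ if $p>0$ and to $x_i^p$ if $p\le0$. For $p\ne0$ we have $\Gamma^{-|p|}=\sum_i\omega_ir_i^{-|p|}$, so Jensen's inequality gives
$$\ln\Gamma\le\sum_i\omega_i\ln r_i.$$
For $p=0$ this holds with equality.

All $x_i$ and $y_i$ lie in $[\frac1{2n},1]$. Hence $M_p(y)\ge\Gamma/(2n)$ and $M_p(x)\le1/\Gamma$. For either sign of $p$, it follows that $n\omega_i\le\Lambda$, where $\Lambda=(2n/\Gamma)^{|p|}\ge1$. By part (i), for $u\ge0$ the agents with $r_i>e^u$ have total weight at most $\Lambda De^{-u}$. Therefore
$$\ln\Gamma\le\int_0^\infty\min\{1,\Lambda De^{-u}\}\,du=1+\ln(\Lambda D).$$
This says that $\Gamma^{1+|p|}\le eD(2n)^{|p|}$, and so $\Gamma\le eD\,n^{|p|/(1+|p|)}$.

It remains to show that the exponent is optimal. This is trivial for $p=0$. Fix $p\ne0$ and let $k=\lceil n^{1/(1+|p|)}\rceil$, with $k=1$ for $p=-\infty$. Take $n$ so large that $k\le n/2$, and take $m=2kn^2$ goods.

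Both instances below satisfy the assumptions of (ii). In both, the last $n-k$ agents have valuations that are strictly increasing functions of the bundle size. One of these agents holds at most $2m/n$ goods. So in an EF1 allocation, every bundle has at most $3m/n$ goods.

*Case $p>0$.* Split the goods into $k$ equal blocks. Agent $i\le k$ values a set by the fraction of block $i$ that it contains. The other agents have $v_i(Z)=|Z|/m$. In an EF1 allocation, the sum of the $p$-th powers of the values is at most
$$k(3k/n)^p+n(3/n)^p\le2k(3k/n)^p.$$
Giving block $i$ to agent $i$ makes this sum $k$. So the loss is at least $2^{-1/p}\,n/(3k)$.

*Case $p<0$.* Agents $i\le k$ have $v_i(Z)=|Z|/m$. The others have
$$v_i(Z)=\tfrac12\big(\min\{1,n|Z|/m\}+|Z|/m\big).$$
In an EF1 allocation, the first $k$ agents have value at most $3/n$. Another allocation gives $m/(2k)$ goods to each of them and $m/(2n)$ goods to everyone else. Its values are $1/(2k)$ and at least $\frac14$, respectively. For $p=-\infty$ the loss is therefore at least $n/12$.

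For finite $p$, the sum of $p$-th powers is at least $k(n/3)^{|p|}$ in an EF1 allocation. In the other allocation it is at most $k(2k)^{|p|}+n4^{|p|}\le2k(4k)^{|p|}$. So the loss is at least $2^{-1/|p|}\,n/(12k)$.

In every case the loss is $\Omega(n/k)=\Omega(n^{|p|/(1+|p|)})$. ∎

**Part (iii): Nash welfare.** Let $Y$ maximize Nash welfare. If $M_0(Y)=0$, Theorem 2 suffices. Otherwise, let $h_i$ be a most valuable good for $i$ in $Y_i$. Run Algorithm 1 with $H=\{h_1,\dots,h_n\}$. In Step 2, let $X^0$ be the EFX allocation given by [BS24] for the goods $M\setminus W_0$.

The set $Y_i'=Y_i\setminus W_0$ is distributed as $Y_i[\frac12]\cup\{h_i\}$. Put $f=v_i/v_i(h_i)$ and $r=f(Y_i)$. We always have $f(Y'_i)\ge1$. By (6) with $d=4$, we have $\Pr[f(Y'_i)\le r/8]\le e^{-r/8}$. Hence
$$\mathbb E\,\frac{v_i(Y_i)}{v_i(Y'_i)}\le8+re^{-r/8}\le11.$$

By Markov's inequality, with probability at least $\frac23$ the average of these ratios over all agents is at most $33$. Their geometric mean is then at most $33$ as well, and so
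$$M_0(X)\ge M_0(X^0)\ge\tfrac12M_0(Y')\ge\tfrac1{66}M_0(Y).$$
By Lemma 14, $X$ is $C$-stable with probability at least $\frac12$. Some outcome therefore has both properties. ∎

**Remark:** Our results concern existence. The guarantee of Theorem 4(iii) cannot be attained with polynomially many value queries [BBKS20]. We do not know whether stable EF1 allocations for subadditive valuations can be found in polynomial time with demand queries. The smallest constant for which Theorem 2 holds is also open.
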